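# How Much Can a KKT Point Certify? The Optimal Exponent for Local Reformulations of Relaxed Pessimistic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaProx method of Guan, Sow, Lin and Liang relaxes a pessimistic bilevel optimization (PBO) problem, rewrites it as a single-level program, and seeks an $\epsilon$-KKT point of that program. We determine how much a guarantee of this kind can say about the pessimistic value function. We consider smooth problems with bounded feasible sets and fixed relaxation parameters, whose outer objective is concave and whose inner objective is convex in the follower's variable. For the reformulation behind AdaProx, even an exact KKT point can be far from stationary. We construct an explicit reformulation whose KKT points project exactly onto the stationary points of the relaxed value function, and whose $\epsilon$-KKT points are $\mathcal O(\epsilon^{1/4})$-stationary. We then prove that no dimension-free guarantee has an exponent larger than $1/4$. The lower bound covers every reformulation that has a bounded initial gap and accesses the outer objective locally, at subexponentially many copies of the variables. It allows arbitrary auxiliary variables, constraints and derivative orders, and holds even when Hessians are uniformly Lipschitz in operator norm.

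## 1. Introduction

In pessimistic bilevel optimization, a leader guards against the worst optimal response of a follower:

$$\min_{x\in\mathcal X}\max_{y\in\mathcal S(x)}f(x,y),\qquad \mathcal S(x)=\arg\min_{y\in\mathbb R^m}g(x,y).\tag{1}$$

Guan et al. [1] approach eq. (1) in three steps. They relax the condition $y\in\mathcal S(x)$, replace the maximization by its KKT conditions, and apply a proximal method to the resulting program. Assuming bounded subproblem multipliers, they obtain an $\epsilon$-KKT point after $\mathcal O(1/\epsilon)$ subproblems.

That guarantee concerns the single-level program, whereas the leader cares about the worst-case value of $x$. Three questions separate the two. (a) Does a KKT point of the program give a stationary point of the value function? (b) If not, can another program do so without strong concavity? (c) How much accuracy is lost in the translation, for the best possible program? Since a faster solver affects none of these, they limit how far the whole approach can be improved. This paper answers all three.

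### 1.1. Main Contributions

All results are for the smooth, bounded, concave–convex class of Assumptions 1 and 2, with fixed relaxation parameters.

**A reformulation without spurious KKT points.** We give an explicit program with continuously differentiable data whose KKT points project exactly onto the stationary points of the relaxed value function. Its $\epsilon$-KKT points are $\mathcal O(\epsilon^{1/4})$-stationary, with a constant independent of the dimension (Theorem 1). We assume no strong concavity, inner curvature or multiplier bound. The program of [1], by contrast, has a spurious KKT point on a scalar bilinear example (Section 5).

**A lower bound for all local reformulations.** Every local reformulation with gap $\Delta$ (Definition 3) has, in sufficiently high dimension, a $\Delta^2\delta^{4-o(1)}$-KKT point that is not $\delta$-stationary (Theorem 2). Hence $1/4$ is the optimal dimension-free exponent, even if the reformulation is tuned to the target accuracy.

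**Hard instances.** We construct problems on which a local search must travel a distance $\delta^{-2+o(1)}$ before it reaches a $\delta$-stationary point. For minimizing a bounded smooth function, gradient flow travels only $\mathcal O(\delta^{-1})$.

### 1.2. Related Works

**Reformulations of PBO:** Reductions of PBO appear in [1–5], and [6] gives a smoothing method. Stein and Zemkoho [4] use Wolfe duality to obtain a program that can satisfy classical constraint qualifications. It is known that complementarity reformulations can misrepresent local solutions [7, 8], and Section 5 is an instance of this effect. We know of no earlier quantitative lower bound that applies to all local reformulations.

**Minimization Reformulations of Minimax Problems:** The closest results to Theorem 1 are those of Hu, Toh, Wang and Xiao [9] and Ma, Xiao and Zhang [10]. Both preserve stationary points by adding a weighted dual residual, and both require strong concavity. As in [9], we dualize the coupled constraint and overweight a dual gap. Our primal term is Fukushima's regularized gap function [11]. The cancellation of mixed derivatives in our proof is familiar from monotone problems [11, 12]. Square-root conversions between game stationarity and value-function stationarity are also known [13]. The new point is that a suitable combination of the two gaps is exact for nonconvex, merely concave problems.

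**Lower Bounds:** Recent bounds for nonconvex–concave problems count gradient calls [14, 15]. They do not limit a reformulation, which may use all derivatives at many points. We borrow hidden chains from [16], gates from [17] and ball queries from [18]. Zhang et al. [19] use quadratic couplings and gates to place a hard function in the maximizing variable of a strongly concave problem. We nest couplings of this type, so that the follower's domain stays bounded while every stage costs a constant distance.

## 2. Problem Formulation

Fix $\alpha,\xi>0$. As in [1], let $g_\alpha^*(x)=\min_y\{g(x,y)+\frac\alpha2\|y\|^2\}$ and $c(x,y)=g(x,y)-g_\alpha^*(x)-\xi$. The relaxed PBO problem is

$$\min_{x\in\mathcal X}\ \Phi(x),\qquad \Phi(x):=\max\{f(x,y):c(x,y)\le0\}.\tag{2}$$

We set $\Phi=+\infty$ outside $\mathcal X$. Fix also $L,D>0$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^p$ is compact and convex, with diameter at most $L$. The functions $f,g$ are $C^2$, with $L$-Lipschitz gradients and Hessians on $\mathcal X\times\mathbb R^m$. For $x\in\mathcal X$, $f(x,\cdot)$ is concave and $g(x,\cdot)$ is convex.

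**Assumption 2.** If $x\in\mathcal X$ and $c(x,y)\le0$, then $\|y\|\le D/4$. With $\mathcal Y=\{y:\|y\|\le D\}$, the quantities $|f|,\|\nabla f\|,\|\nabla g\|$ are at most $L$ on $\mathcal X\times\mathcal Y$.

We call such instances *admissible*. Derivatives are measured in operator norm. In [1], Hessian continuity is stated in Frobenius norm. Our hard instances satisfy that condition too, but with a dimension-dependent constant.

### 2.1. Single-level Reformulations

Consider a program $\min\{F(z):z\in\mathcal Z,\ H(z)\le0\}$, where $\mathcal Z$ is closed and convex and $F,H$ are $C^1$. Write $\mathcal N_{\mathcal Z}$ for the normal cone.

**Definition 1** ([1, Definition 2]). A point $\hat z\in\mathcal Z$ is an *$\epsilon$-KKT point* if some $z\in\mathcal Z$ and $\lambda\ge0$ satisfy

$$\|z-\hat z\|^2\le\epsilon,\quad H(z)\le\epsilon,\quad \sum_i|\lambda_iH_i(z)|\le\epsilon,\quad \operatorname{dist}\big(\nabla F(z)+\nabla H(z)^\top\lambda,-\mathcal N_{\mathcal Z}(z)\big)^2\le\epsilon .$$

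**Definition 2.** A point $x\in\mathcal X$ is *$\delta$-stationary* if $\Phi$ has a Fréchet subgradient of norm at most $\delta$ at some $x'\in\mathcal X$ with $\|x'-x\|\le\delta$.

We drop the prefix when $\epsilon$ or $\delta$ is zero. Definition 1 squares the gradient residual, so a lossless translation would give $\delta=\mathcal O(\epsilon^{1/2})$.

Let $W=(2L+1)/\xi$. Up to the choice of bounding sets, the program of [1] is

$$\min_{(x,y,w)\in\mathcal X\times\mathcal Y\times[0,W]}f(x,y)\quad\text{s.t.}\quad c\le0,\quad \pm(\nabla_yf-w\nabla_yg)\le0,\quad\pm wc\le0.\tag{3}$$

The next definition keeps only two features of this program.

**Definition 3.** Fix $\mathcal X$ and $g$. An *$N$-local reformulation with gap $\Delta>0$* consists of a closed convex set $\mathcal Z\subseteq(\mathcal X\times\mathbb R^m)^N\times\mathbb R^n$, with $n$ arbitrary, and $C^1$ functions $(F_f,H_f)$ for every admissible $f$. The $N$ copies of $(x,y)$ contained in $z$ are its *probes*. We require:

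1. **Locality.** If $f$ and $f'$ agree near every probe of $z$, then $(F_f,H_f)(z)=(F_{f'},H_{f'})(z)$.
2. **Initialization.** Suppose $y$ minimizes $g(x,\cdot)$ and maximizes $f(x,\cdot)$ over $\mathbb R^m$. Then there is a feasible $z$, determined by $f$ near $(x,y)$, whose probes all equal $(x,y)$ and whose objective is within $\Delta$ of the infimum of the program.

The dependence on $g$ is unrestricted, so lower-level value functions are allowed. The gap fixes the scale of $F$; without it, one could shrink every gradient residual by rescaling. Program (3) is $1$-local with gap $2L$, initialized at $w=0$.

## 3. The Gap Reformulation

Let $u=(x,w)\in\mathcal U:=\mathcal X\times[0,W]$ and $\mathcal L(u,y)=f(x,y)-wc(x,y)$. Write $v=\nabla_u\mathcal L(u,y)$ and $b=\nabla_y\mathcal L(u,y)$.

By the implicit function theorem, $g_\alpha^*$ is $C^2$ with Hessian norm at most $L+L^2/\alpha$. Hence some $\ell\ge1$, depending only on $L,D,\alpha,\xi$, bounds $\|\nabla^2\mathcal L\|$ on $\mathcal U\times\mathcal Y$ and $\|\nabla^2_{yy}\mathcal L\|$ on $\mathcal U\times\mathbb R^m$. On $\mathcal U\times\mathcal Y$, define the nonnegative gaps

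$$P(u,y)=\max_{u'\in\mathcal U}\{\langle v,u-u'\rangle-\ell\|u-u'\|^2\},\qquad Q(u,y)=D\|b\|-\langle b,y\rangle .$$

Our reformulation minimizes $\mathcal L+P+2Q$. To write it with smooth data, let $\mathcal K=\{(q,s):\|q\|\le s\}$ and $z=(u,y,q,s)$:

$$\min_{z\in\mathcal U\times\mathcal Y\times\mathcal K}\ \mathcal L+P+2\big(Ds-\langle b,y\rangle\big)\quad\text{s.t.}\quad\pm(b-q)\le0,\quad\|b-q\|^2\le0.\tag{4}$$

The last constraint is redundant. It makes the componentwise tolerance in Definition 1 control a Euclidean norm.

**Challenge and designs:** The objective of eq. (3) is constant on the set of worst responses to a given $x$. A descent method can stall on this set while $x$ is far from stationary. Two terms remove such stalls.

- **Doubled dual gap.** Concavity gives $\mathcal L+Q\ge\Phi(x)$. The second copy of $Q$ creates a descent direction whenever $y$ fails to maximize $\mathcal L(u,\cdot)$ over $\mathcal Y$.
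- **Primal gap.** The term $P$ tilts the set of worst responses toward those with a smaller leader gradient.

## 4. Theoretical Results

### 4.1. Connection to the Value Function

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $L,D,\alpha,\xi$, such that:*

*(a) The $x$-component of every $\epsilon$-KKT point of eq. (4) is $C\epsilon^{1/4}$-stationary.*

*(b) A point $x$ is stationary if and only if it is the $x$-component of a KKT point of eq. (4).*

*(c) Problems (2) and (4) have the same optimal value, and every local minimizer of eq. (4) is a KKT point.*

*(d) Program (4) is a $1$-local reformulation with gap $C$.*

The proof is in Appendix A.

### 4.2. Hard Instances

Fix $r_0>0$. We call $g$ *centered* if, for all $x\in\mathcal X$, we have $0\in\mathcal S(x)$ and $c(x,y)\le0$ whenever $\|y\|\le r_0$. For example, $g=\frac12\|y\|^2$ is centered with $r_0=\sqrt{2\xi}$, and it satisfies the curvature condition of [1].

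We use the variables $x=(t,x_1,\dots,x_T)$ and $y=(y_1,\dots,y_M)$, with $x_i,y_j\in\mathbb R^d$, and the set

$$\mathcal X=[0,1]\times\{(x_1,\dots,x_T):\textstyle\sum_i\|x_i\|^2\le1\}.\tag{5}$$

Its diameter is below $3$. Fix a unit vector $u_0\in\mathbb R^d$. The *blocks* of $(x,y)$ are $tu_0$, the $x_i$ and the $y_j$. Instances are indexed by $U=(u_1,\dots,u_T)$, where each $u_k\in\mathbb R^d$ is a unit vector or zero.

**Proposition 1.** *Fix $L\ge3$ and $D,r_0,\vartheta>0$. There is $c_0>0$ such that, for every sufficiently small $\delta$, there are integers $T\ge\delta^{-2+\vartheta}$ and $M$, a number $\varrho>0$, and for every $d$ a family $(f_U)$ with the following properties.*

*(a) Each $f_U$ meets the requirements on $f$ in Assumptions 1 and 2. The function $f_U(x,\cdot)$ has a global maximizer of norm at most $r_0$, and $y=0$ is one when $x=0$.*

*(b) Let $1\le k\le T$. If every block $\mathsf b$ of a point satisfies $|\langle u_k,\mathsf b\rangle|\le\varrho$ and $|\langle u_{k-1},\mathsf b\rangle|\le c_0$, then replacing $u_k$ by $0$ does not change $f_U$ at that point.*

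*(c) If all $u_k$ are unit vectors and $g$ is centered, then no $x\in\mathcal X$ with $|\langle u_T,x_T\rangle|\le c_0$ is $\delta$-stationary.*

The constant $c_0$ does not depend on $\delta$. By (b), discovering each new direction therefore requires a move of constant length along the previous one.

**Technical challenge:** A standard chain with $\delta^{-2}$ links has third derivatives of order $1/\delta$. Evaluating it on a magnified copy of $x$, held by the follower, reduces these derivatives but enlarges the follower's domain. We therefore magnify only a short piece of the chain at a time. The mechanism that switches between pieces has large third derivatives of its own, so we magnify it in turn. With $J$ nested levels, the chain has length of order at least $\delta^{-2(3^J-1)/(3^J+1)}$. Appendix B gives the construction.

### 4.3. Lower Bound for Local Reformulations

**Theorem 2.** *Fix $L\ge3$ and $D,\alpha,\xi,r_0,\vartheta>0$. For every sufficiently small $\delta$ there are integers $T,M,d_0$ such that the following holds for all $N\ge1$ and $d\ge d_0\log(2N)$. Let $\mathcal X$ be as in eq. (5), and let $g$ be centered and satisfy Assumptions 1 and 2. For every $N$-local reformulation with gap $\Delta$, there is an admissible $f$ whose program has a feasible*

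$$\Delta^2\delta^{4-\vartheta}\text{-KKT point}$$

*none of whose probes has a $\delta$-stationary $x$-component.*

The proof is in Appendix C. If every $\mathcal S(x)$ contains the ball of radius $r_0$, Proposition 1(a) shows that $\Phi$ is also the value function of eq. (1). For such $g$, the lower bound applies to the unrelaxed problem as well.

**Corollary 1.** *Let $D\ge4\sqrt{2\xi}$ and $L\ge\max\{3,D\}$. Consider $N$-local reformulations for all admissible instances, with a uniformly bounded gap and $\log N=o(p+m)$. They may depend on $\epsilon$. The largest $\theta$ for which they can guarantee*

$$\text{every }\epsilon\text{-KKT point has a probe whose }x\text{-component is }\mathcal O(\epsilon^\theta)\text{-stationary},$$

*uniformly over instances and dimensions, is $\theta=1/4$.*

*Proof.* Theorem 1 attains $1/4$. Given $\theta>1/4$, choose $\vartheta>0$ with $(4-\vartheta)\theta>1$, and put $\epsilon=\Delta^2\delta^{4-\vartheta}$. Then $\epsilon^\theta=o(\delta)$. Theorem 2, with $g=\frac12\|y\|^2$, small $\delta$ and large $d$, contradicts the guarantee. ∎

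Thus combining an $\mathcal O(1/\epsilon)$ iteration bound with such a translation yields at best the exponent in $\mathcal O(\delta^{-4})$. For comparison, direct methods for nonconvex–concave minimax problems use $\widetilde{\mathcal O}(\delta^{-3})$ gradients [20]. Corollary 1 limits this route of analysis; it is not a running-time bound for a particular solver.

## 5. Illustrative Example

Let $\mathcal X=[-1,1]$, $f(x,y)=x+xy$, $g(x,y)=y^2/2$ and $\xi=1/8$. Then $g^*_\alpha=0$ and $\Phi(x)=x+|x|/2$. Every subgradient at a point $x>-1$ is at least $1/2$, so $x=0$ is not $\delta$-stationary for any $\delta<1/2$.

The equality constraints of eq. (3) read $x=wy$ and $w(y^2/2-1/8)=0$. Near the origin they force $w=x=0$, so the origin is a local minimizer. It is also an exact KKT point, with multiplier $1$ on $wy-x\le0$ and all other multipliers zero. Hence eq. (3) admits no positive exponent $\theta$.

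In eq. (4), the objective on the same segment $x=w=q=s=0$ equals $(1+y)^2/(4\ell)$ for $|y|\le1/2$. It has nonzero slope at $y=0$, and the spurious point disappears.

## 6. Conclusion and Future Work

Smooth concave–convex relaxed PBO has an explicit single-level reformulation without spurious KKT points. Its exponent $1/4$ is optimal among dimension-free guarantees for local reformulations with bounded gap and subexponentially many probes. We have not determined the best dependence on $\alpha$ and $\xi$. The optimal exponent in fixed dimension, or under a uniform Frobenius bound on Hessian variation, also remains open.

# Appendix

Auxiliary notation is local to each appendix.

## A. Proof of Theorem 1

Here $C$ denotes constants that depend only on $L,D,\alpha,\xi$.

### A.1. Supporting Lemmas

The minimizer $y_\alpha(x)$ defining $g_\alpha^*(x)$ satisfies $c(x,y_\alpha(x))\le-\xi$. By Slater's theorem there is a multiplier $w(x)\ge0$ such that

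$$\Phi(x)=\max_{y\in\mathbb R^m}\mathcal L(x,w(x),y)\le\max_{y\in\mathcal Y}\mathcal L(x,w,y)\quad\text{for all }w\ge0.\tag{6}$$

Evaluating at $y_\alpha(x)$ gives $w(x)\le2L/\xi<W$. Thus $\Phi(x)=\min_{w\in[0,W]}\max_{y\in\mathcal Y}\mathcal L(x,w,y)$, which is continuous on $\mathcal X$. By concavity,

$$\Phi(x)\le\max_{y'\in\mathcal Y}\mathcal L(u,y')\le\mathcal L(u,y)+Q(u,y).\tag{7}$$

**Lemma 1.** *Let $(u,y)\in\mathcal U\times\mathcal Y$ and $\zeta=P(u,y)+Q(u,y)$. Then $\Phi(x')\ge\Phi(x)-C\zeta-C\|x'-x\|^2$ for all $x'\in\mathcal X$. Consequently, $x$ is $C\sqrt\zeta$-stationary.*

*Proof.* Put $t=\|x'-x\|$ and $c=c(x,y)$. Since $|\Phi|\le L$ on $\mathcal X$, we may assume that $\zeta$ and $t$ are below a small constant. By eq. (7), it suffices to show $\Phi(x')\ge\mathcal L(u,y)-C\zeta-Ct^2$. The definition of $P$ and smoothness give

$$\mathcal L(x',w,y)\ge\mathcal L(u,y)-\zeta-2\ell t^2,\tag{8}$$

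$$c\,\omega\le\zeta+\ell\omega^2\quad\text{whenever }w+\omega\in[0,W].\tag{9}$$

Suppose first that $|c|\ge\xi/2$. Let $\nu$ be the distance from $w$ to $W$ if $c>0$, and from $w$ to $0$ if $c<0$. In eq. (9), take $\omega$ with the sign of $c$ and $|\omega|=\min\{\nu,\xi/(4\ell)\}$. This gives $|\omega|\le4\zeta/\xi$. Since $\zeta$ is small, $\nu\le4\zeta/\xi$.

(a) Suppose $c\ge\xi/2$. Then $\zeta\ge\mathcal L(u,y_\alpha(x))-\mathcal L(u,y)\ge-2L+w\xi\ge1-4\zeta$, which is impossible for small $\zeta$.

(b) Suppose $c\le-\xi/2$. Then $w\le4\zeta/\xi$, and $c(x',y)\le0$ because $t$ is small. Hence $\Phi(x')\ge f(x',y)\ge\mathcal L(x',w,y)-C\zeta$, and eq. (8) applies.

(c) Suppose $|c|<\xi/2$. The midpoint of $y$ and $y_\alpha(x)$ is feasible, so $\|y\|\le3D/4$. Therefore $\|b\|\le4\zeta/D$. Convexity of $c(x,\cdot)$ gives $\ell\ge\|\nabla_yc(x,y)\|\ge\beta:=\xi/(2D)$.

Let $\omega=w(x')-w$ and $b'=\nabla_y\mathcal L(x',w(x'),y)$. Since $\|b'-b+\omega\nabla_yc(x,y)\|\le\ell t$, we have $\|b'\|^2\ge\beta^2\omega^2/3-\|b\|^2-\ell^2t^2$. One gradient ascent step in eq. (6) yields

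$$\Phi(x')\ge\mathcal L(x',w(x'),y)+\frac{\|b'\|^2}{2\ell}\ge\mathcal L(x',w,y)-c\,\omega-\ell t|\omega|+\frac{\beta^2\omega^2}{6\ell}-C\zeta-Ct^2 .$$

Applying eq. (9) to $\frac{\beta^2}{12\ell^2}\omega$ gives $c\,\omega\le C\zeta+\frac{\beta^2\omega^2}{12\ell}$. Young's inequality gives $\ell t|\omega|\le Ct^2+\frac{\beta^2\omega^2}{12\ell}$. Together with eq. (8), these prove the first claim.

For the second claim, let $x'$ minimize $\Phi+2C\|\cdot-x\|^2$. The first claim gives $\|x'-x\|^2\le\zeta$, and $4C(x-x')$ is a Fréchet subgradient at $x'$. ∎

For a fixed $\mu\in\mathbb R^m$, define $\Gamma(u,y)=\mathcal L+P+\langle b,\mu-2y\rangle$. Let $u+d_u$ be the maximizer in the definition of $P$, and let $d_y=\mu-2y$. Danskin's theorem gives

$$\begin{aligned}\nabla_u\Gamma&=v+(v+2\ell d_u)-\nabla^2_{uu}\mathcal L\,d_u+\nabla^2_{uy}\mathcal L\,d_y,\\ \nabla_y\Gamma&=-b-\nabla^2_{yu}\mathcal L\,d_u+\nabla^2_{yy}\mathcal L\,d_y.\end{aligned}\tag{10}$$

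**Lemma 2.** $\langle\nabla\Gamma,(d_u,d_y)\rangle\le-P-\langle b,d_y\rangle$.

*Proof.* The mixed derivatives in eq. (10) cancel. Concavity gives $d_y^\top\nabla^2_{yy}\mathcal L\,d_y\le0$, and optimality of $u+d_u$ gives $\langle v+2\ell d_u,d_u\rangle\le0$. What remains is at most $\langle v,d_u\rangle+\ell\|d_u\|^2-\langle b,d_y\rangle=-P-\langle b,d_y\rangle$. ∎

### A.2. Proof of Theorem 1

**(a)** Let $\eta=\sqrt\epsilon$. We may assume $\eta\le\min\{1,D\}$, since $\mathcal X$ has diameter at most $L$ and contains a minimizer of $\Phi$. Let $(z,\lambda)$ be as in Definition 1, with $\lambda=(\lambda_+,\lambda_-,\lambda_0)$. Then $\|b-q\|\le\eta$.

Put $\mu=\lambda_+-\lambda_-+2\lambda_0(b-q)$. The gradient of the Lagrangian of eq. (4) is $(\nabla\Gamma,-\mu,2D)$. There is a normal vector $(n_u,n_y,n_q,n_s)$ whose sum with this gradient has norm at most $\eta$.

Normality to $\mathcal K$ means $\|n_q\|\le-n_s$ and $\langle n_q,q\rangle=-n_ss$. Since $|2D+n_s|\le\eta$ and $\|\mu-n_q\|\le\eta$,

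$$\|\mu\|\le2D+2\eta,\qquad\langle\mu,q\rangle\ge(2D-2\eta)\|q\|.$$

As $\|b\|\le C$, it follows that $\langle b,d_y\rangle\ge2Q-C\eta$.

The vectors $d_u,d_y,\nabla\Gamma$, and hence $n_y$, have norm at most $C$. We have $\langle n_u,d_u\rangle\le0$. Since $\mu/2$ is within $\eta$ of $\mathcal Y$, we also have $\langle n_y,d_y\rangle\le C\eta$. Hence $\langle\nabla\Gamma,(d_u,d_y)\rangle\ge-C\eta$, and Lemma 2 gives

$$P+2Q\le C\eta .$$

Lemma 1 and $\|z-\hat z\|\le\eta$ prove (a).

**(b)** One direction is (a) with $\epsilon=0$. Conversely, let $x$ be stationary. Put $u=(x,w(x))$ and $\Psi(u')=\max_{y\in\mathcal Y}\mathcal L(u',y)$. By eq. (6),

$$\Psi(u')\ge\Phi(x')\ge\Psi(u)-o(\|u'-u\|).$$

Thus $u$ is the unique minimizer on $\mathcal U$ of the strongly convex function $\Psi+\ell\|\cdot-u\|^2$. By the minimax theorem, $\mathcal L(u',y')+\ell\|u'-u\|^2$ has a saddle point $(u,y)$ on $\mathcal U\times\mathcal Y$.

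At this point $-v\in\mathcal N_{\mathcal U}(u)$, so $d_u=0$ and $P=0$. Also $\mathcal L(u,y)=\Phi(x)$, so $b=0$ by eq. (6). Take $\mu=2y$. Then $\nabla\Gamma=(2v,0)$ and $(\mu,-2D)\in\mathcal N_{\mathcal K}(0)$. Hence $(u,y,0,0)$ is a KKT point, with $\lambda_\pm$ the positive and negative parts of $\mu$. Its objective equals $\Phi(x)$.

**(c)** At feasible points the objective is at least $\mathcal L+P+2Q\ge\Phi(x)$, by eq. (7). Applying the construction in (b) to a minimizer of $\Phi$ shows that the optimal values agree.

At a local minimizer, $s=\|b\|$, and $(u,y)$ locally minimizes $\mathcal L+P-2\langle b,y\rangle+2D\|b\|$. By the chain rule for a convex function of a $C^1$ map, some subgradient $\mu$ of $2D\|\cdot\|$ at $b$ satisfies $-\nabla\Gamma\in\mathcal N_{\mathcal U\times\mathcal Y}(u,y)$. Since $(\mu,-2D)\in\mathcal N_{\mathcal K}(b,\|b\|)$, the point is KKT.

**(d)** Locality is immediate. For initialization, take $w=0$ and $(q,s)=0$. The objective is then $f+P\le C$, while the optimal value is at least $-L$. ∎

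## B. Proof of Proposition 1

### B.1. Supporting Lemmas

Fix an even $C^\infty$ function $B:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$, equals $1$ outside $(-2,2)$, and is nondecreasing on $[0,\infty)$. For $r\ge8$, define

$$\omega_r(X)=B\big(\tfrac{\|X\|}r\big)\|X\|^2,\qquad\pi_r(X)=\Big(1-B\big(\tfrac{\|X\|}{2r}\big)\Big)X,\qquad\sigma(t)=\int_0^tB(2t')\,dt' .$$

We use the following elementary facts.

- $\nabla\omega_r(X)=\nu(X)X$, where $\nu\ge0$, $\nu=0$ for $\|X\|\le r$, and $\nu=2$ for $\|X\|\ge2r$. In particular, $\langle\nabla\omega_r(X),X\rangle\ge2\|X\|^2-8r^2$.
- $\|\pi_r\|\le4r$, and $\pi_r$ is the identity for $\|X\|\le2r$.
- The derivatives of $\pi_r$ of orders one to three, and of $\omega_r$ of orders two and three, are bounded in terms of $r$ alone.

The distance from a unit vector $e$ to the line through $X\ne0$ is $(1-\langle e,X\rangle^2/\|X\|^2)^{1/2}$. Since $r\ge8$, this gives

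$$\|\nu(X)X-\lambda e\|\ge\tfrac12\quad\text{if }\lambda\ge1\text{ and }|\langle e,X\rangle|\le4.\tag{11}$$

**Definition 4.** A *$(C,\gamma,\tau)$-gadget of length $T$*, with $C\ge8$ and $0<\gamma\le\frac12$, is a family of smooth functions $h(a,x,y)$. The family is indexed by $d$ and by vectors $u_0,\dots,u_T\in\mathbb R^d$, each a unit vector or zero. The variables $a,x,y$ consist of $1$, $T$ and $M$ blocks in $\mathbb R^d$, with $M$ independent of $d$. Writing $\Omega=\{(a,x,y):\|y\|\le1\}$, we require:

- **(G1)** $h(0)=0$ and $\nabla h(0)=0$. On $\Omega$, $\|\nabla^2h\|\le C$ and $\|\nabla^3h\|\le\tau$.
- **(G2)** $h-C\|(a,x)\|^2$ is jointly concave on $\Omega$.
- **(G3)** For each $(a,x)$, some $y$ with $\|y\|\le\frac14-\frac1C$ satisfies $\nabla_yh=0$.
- **(G4)** $\langle\nabla_xh,x\rangle\ge\|x\|^2-C$ on $\Omega$.
- **(G5)** Suppose all $u_k$ are unit vectors. At every point of $\Omega$ with $\nabla_yh=0$, $|\langle u_0,a\rangle|\ge4$ and $|\langle u_T,x_T\rangle|\le2$, we have $\|\nabla_xh-\lambda\bar u_T\|\ge\gamma$ for all $\lambda\ge0$. Here $\bar u_T=(0,\dots,0,u_T)$.
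- **(G6)** There is $\varrho>0$, independent of $d$ and the $u_k$, with the following property for $0\le k\le T$ and $u_{-1}:=0$. If every block $\mathsf b$ of a point satisfies $|\langle u_k,\mathsf b\rangle|\le\varrho$ and $|\langle u_{k-1},\mathsf b\rangle|\le1/C$, then replacing $u_k$ by $0$ does not change $h$ there.

All six properties persist when $C$ increases. The block $a$ acts as a switch: by (G5), once it is on, the gradient stays large until the last direction has been reached.

**Lemma 3.** *There is a $(C_0,\frac12,\tau_0)$-gadget $h^0$ of length $1$, with absolute constants $C_0,\tau_0$.*

*Proof.* Take $M=0$, $\psi(t)=t(1-B(t/2))$, and

$$h^0(a,x)=\omega_8(x)-B\big(\langle u_0,a\rangle/2\big)\,\psi\big(\langle u_1,x\rangle\big).$$

Since $\psi$ has compact support, (G1), (G2) and (G4) follow from the facts above. Property (G3) is vacuous. In (G5), the vector in question is $\nu(x)x-(1+\lambda)u_1$, so eq. (11) applies. In (G6), take $\varrho=1$; the factor $B(\langle u_0,a\rangle/2)$ then vanishes for both values of $k$. ∎

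**Lemma 4.** *For $i=1,\dots,n$, let $h_i$ be a $(C,\gamma_i,\tau_i)$-gadget of length $T_i$. Let $0<s_1\le\dots\le s_n=2$ satisfy $s_{i+1}\le2s_i$ and $\sum_is_i^2\le8$. Then there is a gadget of length $\sum_iT_i$ with parameters*

$$\Big(C',\ \min_is_i\gamma_i,\ C'\max_i\big(s_i^{-1}+s_i^2\tau_i\big)\Big),$$

*where $C'$ depends only on $C$.*

*Proof.* Throughout, $C'$ denotes constants that depend only on $C$.

**Construction.** Split $u_0,\dots,u_T$ into consecutive lists for $h_1,\dots,h_n$, overlapping at their endpoints. Let $v_{i-1}$ and $v_i$ be the first and last vectors of list $i$. Choose $r\ge8$ such that

$$\rho^2-C-2C(\rho+7)\ge\rho+2\quad\text{for all }\rho\ge r-1.\tag{12}$$

Put $\Lambda=C(4r+7)$ and $K=2C(4r+6)$. Write the new variables as

$$x=(s_1X^1,\dots,s_nX^n),\qquad y=(q^1/K,\,y^1,\dots,q^n/K,\,y^n).$$

Here $X^i$ has $T_i$ blocks, and $(q^i,y^i)=(q_a^i,q_x^i,y^i)$ is an argument of $h_i$. Let $\bar v_i$ be $v_i$ placed in the last block of $X^i$. Set $t_0=\langle v_0,a\rangle$ and $t_i=\langle\bar v_i,X^i\rangle$. Define

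$$\Sigma_i=\sum_{k\ge i}B(t_k),\qquad G_i=B(t_{i-1}/2)\big(1-B(2\Sigma_i)\big),\qquad\Theta_i=G_i\cdot\big(5v_{i-1},\pi_r(X^i)\big).$$

With $\phi_i(q,y,\Theta)=h_i(q,y)-\Lambda\|q-\Theta\|^2$, the new gadget is

$$h=\sum_{i=1}^ns_i^2\Big[\phi_i(q^i,y^i,\Theta_i)+A\big(\omega_r(X^i)-\sigma(t_i)\big)\Big],$$

where $A$ is chosen below.

**The gates.** The sets $O_i=\{|t_{i-1}|>2,\ \Sigma_i<1\}$ are disjoint. Indeed, if $i<j$ and $|t_{j-1}|>2$, then $\Sigma_i\ge1$. Outside $O_i$, the map $\Theta_i$ vanishes together with all its derivatives.

Since $B\ge0$, Taylor's formula gives $B'^2\le2\|B''\|_\infty B$. So on $O_i$, the gradient of $\Sigma_i$ in the variables $X^k$ is bounded by an absolute constant. Its second and third derivatives are block diagonal and bounded. Hence the derivatives of $\Theta_i$ up to order three in $(a,X^1,\dots,X^n)$ are bounded by some $C_r$ that depends only on $r$. Set $E=8\Lambda C_r$ and $A=2E+2$.

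The map $\Theta_i$ involves only the $X^k$ with $k\ge i-1$, and also $a$ when $i=1$. All these variables have scale at least $s_i/2$. Thus, in the variables $(a,x)$,

$$\|\nabla^l\Theta_i\|\le C's_i^{-l}\qquad(0\le l\le3).\tag{13}$$

**The copies.** Suppose $\|y^i\|\le1$ and $\nabla_q\phi_i=0$. By (G1),

$$2\Lambda\|q^i-\Theta_i\|=\|\nabla_qh_i\|\le C\big(\|q^i-\Theta_i\|+\|\Theta_i\|+1\big).$$

Since $\|\Theta_i\|\le4r+5$, we obtain

$$\|q^i-\Theta_i\|\le1.\tag{14}$$

**(G1).** The origin lies in no $O_i$, so $h$ and $\nabla h$ vanish there. Split $h$ into the coupling

$$\sum_is_i^2\Lambda\big(2\langle q^i,\Theta_i\rangle-\|\Theta_i\|^2\big)$$

and a remainder that is separable across $i$. On $\Omega$, the remainder has second derivative at most $C'$ and third derivative at most $C'\max_i(s_i^{-1}+s_i^2\tau_i)$. At each point, at most one coupling term has a nonzero derivative. By eq. (13) and $\|q^i\|\le K$, its $l$th derivative is at most $C's_i^{2-l}$.

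**(G2).** Since $\Lambda\ge2C$, the quadratic form $C\|q\|^2-\Lambda\|q-\Theta\|^2-2C\|\Theta\|^2$ is nonpositive. Therefore $\phi_i-2C\|\Theta\|^2$ is jointly concave for $\|y^i\|\le1$. Along a line in $\Omega$, the second derivative of $s_i^2\phi_i(q^i,y^i,\Theta_i)$ is then at most

$$s_i^2\big(4C\|\dot\Theta_i\|^2+2\Lambda\|q^i-\Theta_i\|\,\|\ddot\Theta_i\|\big).$$

This vanishes outside $O_i$ and is at most $C'\|(\dot a,\dot x)\|^2$ on $O_i$. The other terms of $h$ depend only on $x$ and have bounded Hessian.

**(G3).** For every $i$ with $\Theta_i=0$, take $(q^i,y^i)=0$, which is critical by (G1). At most one index $i$ remains. Properties (G1) and (G2) give $h_i(q,y)\le C\|q\|^2$ for $\|y\|\le1$, so $\phi_i(\cdot,\cdot,\Theta_i)$ attains its maximum on that set.

Keep the maximizing $q^i$, and take $y^i$ from (G3) for $h_i$. By concavity the pair is still a maximizer, so both partial gradients vanish. By eq. (14), $\|q^i\|/K\le1/(2C)$. Hence $\|y\|\le\frac14-\frac1{2C}$.

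**(G4).** The coupling has gradient at most $C'$ on $\Omega$. Therefore

$$\langle\nabla_xh,x\rangle\ge A\sum_is_i^2\big(2\|X^i\|^2-8r^2-\|X^i\|\big)-C'\|x\|\ge\|x\|^2-C',$$

where we used $\sum_is_i^2\le8$ and $\sum_is_i^2\|X^i\|\le\sqrt8\,\|x\|$.

**(G5).** Since $\nabla_yh=0$, eq. (14) and $\nabla_yh_i=0$ hold for all $i$. The $i$th part of $\nabla_xh-\lambda\bar u_T$ equals $s_iV_i$, where

$$V_i=A\nu(X^i)X^i-\lambda_i\bar v_i+E_i,\qquad \lambda_i=A\sigma'(t_i)+\tfrac\lambda2\mathbf 1_{i=n}\ge0,$$

$$E_i=2\Lambda\sum_{l\le i+1}\frac{s_l^2}{s_i^2}(\partial_{X^i}\Theta_l)^\top(q^l-\Theta_l).$$

At most one summand is nonzero, so $\|E_i\|\le E$. We have $|t_0|\ge4$ and, because $s_n=2$, $|t_n|\le1$. Let $j<n$ be the largest index with $|t_j|>1$.

If $|t_j|<4$, then $j\ge1$ and $\lambda_j=A$. By eq. (11), $\|V_j\|\ge A/2-E\ge1$.

If $|t_j|\ge4$, put $i=j+1$ and $X=X^i$. The point lies in $O_i$, with $G_i=1$ and $\partial_XG_i=0$. Hence $\Theta_i=(5v_{i-1},\pi_r(X))$. When $\|X\|\le2r$, the equation $\nabla_q\phi_i=0$ gives $E_i=\nabla_xh_i(q^i,y^i)$.

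Let $X^\perp=X-t_i\bar v_i$, so that $\langle V_i,X^\perp\rangle=A\nu(X)\|X^\perp\|^2+\langle E_i,X^\perp\rangle$. There are three cases.

(a) Suppose $\|X\|\le r$. Then $\nu(X)=0$. By eq. (14), $\langle v_{i-1},q_a^i\rangle\ge4$ and $|\langle\bar v_i,q_x^i\rangle|\le2$. So (G5) for $h_i$ gives $\|V_i\|\ge\gamma_i$.

(b) Suppose $r<\|X\|\le2r$. Put $\rho=\|q_x^i\|\ge r-1$. We have $\|X^\perp-q_x^i\|\le2$, and (G1) gives $\|E_i\|\le C(\rho+7)$. By (G4) for $h_i$ and eq. (12),

$$\langle E_i,X^\perp\rangle\ge\rho^2-C-2C(\rho+7)\ge\rho+2\ge\|X^\perp\|.$$

Thus $\|V_i\|\ge1$.

(c) Suppose $\|X\|>2r$. Then $\nu(X)=2$ and $\|X^\perp\|\ge1$, so $\|V_i\|\ge2A-E\ge1$.

In every case, $\|\nabla_xh-\lambda\bar u_T\|\ge\min_is_i\gamma_i$.

**(G6).** Take $\varrho=\min\{s_1/2,\min_i\varrho_i/K\}$ and $C'\ge CK$. By (G6) for $h_i$, each term $h_i(q^i,y^i)$ is unchanged. The vector $u_k$ occurs elsewhere only if it is some $v_i$. If $i\ge1$, then $|t_i|\le\frac12$, so $\sigma(t_i)$, $B(t_i)$ and (for $i<n$) $\Theta_{i+1}$ vanish both before and after the replacement. If $i=0$, then $|t_0|\le1$, and the same holds for $\Theta_1$. ∎

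**Lemma 5.** *Let $J,k\ge1$ be integers and $\bar k=k(3^J-1)/2$. There is a $(C,2^{-\bar k-1},C2^k)$-gadget of length at least $4^{\bar k}$, where $C$ depends only on $J$.*

*Proof.* Let $k_j=3^{J-j}k$ for $1\le j\le J$. Build $h^j$ by applying Lemma 4 to $4^{k_j}$ copies of $h^{j-1}$ at scale $2^{-k_j}$, followed by copies of $h^0$ at the scales $2^{1-k_j},2^{2-k_j},\dots,2$. The squared scales sum to at most $1+16/3<8$.

The first parameter $C_j$ of $h^j$ depends only on $j$. Its length and other parameters satisfy

$$T_j\ge4^{k_j}T_{j-1},\qquad\gamma_j=2^{-k_j}\gamma_{j-1},\qquad\tau_j\le C_j\big(2^{k_j}+4^{-k_j}\tau_{j-1}+4\tau_0\big).$$

Since $k_{j-1}=3k_j$ for $j\ge2$, induction gives $\tau_j=\mathcal O(2^{k_j})$, with a constant depending only on $j$. Finally, $\sum_jk_j=\bar k$. ∎

### B.2. Proof of Proposition 1

Choose $J$ with $2(3^J-1)/(3^J+1)>2-\vartheta$. Let $h$ be the gadget of Lemma 5, with $\gamma=2^{-\bar k-1}$ and $k$ chosen below. Constants may depend on $J,L,D,r_0$, but not on $k,d,U$.

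For $x=(t,x_1,\dots,x_T)$, put $a=4tu_0$, $\tilde x=C(x_1,\dots,x_T)$ and $\tilde y=y/(4r_0)$. Define

$$f_U(x,y)=\kappa\Big[\big(1-B(2\|\tilde y\|)\big)h(a,\tilde x,\tilde y)-A_1\sigma\big(8\|\tilde y\|^2\big)-A_2t\Big],\qquad\kappa=c_12^{-k}.$$

**(a)** For $x\in\mathcal X$ and $\|\tilde y\|\le1$, (G1) bounds $h$ and its first two derivatives by a constant. The cutoff equals $1$ for $\|\tilde y\|\le\frac12$ and $0$ for $\|\tilde y\|\ge1$. The function $\sigma(8\|\tilde y\|^2)$ is convex, vanishes for $\|\tilde y\|\le\frac14$, and has Hessian $16I$ for $\|\tilde y\|\ge\frac12$. Together with (G2), this shows that a large constant $A_1$ makes $f_U(x,\cdot)$ concave on $\mathbb R^m$.

Choose the constant $A_2$ so that $\partial_tf_U\le-\kappa$ for $x\in\mathcal X$ and $\|\tilde y\|\le\frac14$. The bracket has third derivative $\mathcal O(2^k)$, so a small constant $c_1\le1$ gives all the bounds on $f$ in Assumptions 1 and 2. The claims about maximizers follow from (G3) and $\nabla h(0)=0$.

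**(b)** The change of variables multiplies each block by at most $\lambda=\max\{C,1/(4r_0)\}$. Apply (G6), dividing its $\varrho$ by $\lambda$ and taking $c_0=1/(C\lambda)$.

**(c)** Let $x\in\mathcal X$ satisfy $|\langle u_T,\tilde x_T\rangle|\le2$, and let $\zeta$ be a Fréchet subgradient of $\Phi$ at $x$. We claim that $\|\zeta\|\ge\kappa\gamma$.

Take $y$ from (G3). Since $g$ is centered, $\Phi(x')=\max_{\|y'\|\le r_0}f_U(x',y')$ for all $x'\in\mathcal X$. By (G2) and $\nabla_yh=0$, this function is bounded above on $\mathcal X$ by a quadratic that touches it at $x$ with gradient $\nabla_xf_U(x,y)$. Hence

$$\zeta\in\nabla_xf_U(x,y)+\mathcal N_{\mathcal X}(x).$$

- If $t<1$, the $t$-component of $\zeta$ is at most $-\kappa$.
- If $\|\tilde x\|=C$, then by (G4) the radial component of $\zeta$ is at least $\kappa(C^2-C)$.
- Otherwise $t=1$ and the ball constraint is inactive, so (G5) gives $\|\zeta\|\ge\kappa\gamma$.

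This proves the claim. Consequently, if $\delta<\min\{\kappa\gamma,1/C\}$, no point with $|\langle u_T,x_T\rangle|\le c_0$ is $\delta$-stationary.

For small $\delta$, choose the largest $k$ with $\kappa\gamma=c_12^{-k-\bar k-1}>\delta$. Then $2^{k+\bar k}$ is at least a constant times $1/\delta$. Therefore

$$T\ge4^{\bar k}=\big(2^{k+\bar k}\big)^{2(3^J-1)/(3^J+1)}\ge\delta^{-2+\vartheta}$$

for all sufficiently small $\delta$. ∎

## C. Proof of Theorem 2

### C.1. Supporting Lemma

The following lemma needs no constraint qualification. Its penalty argument is that of [21].

**Lemma 6.** *Let $r,\eta>0$ and let $z^\circ$ be feasible. Suppose $F(z)\ge F(z^\circ)-\eta r/2$ for every feasible $z$ with $\|z-z^\circ\|\le r$. Then this ball contains a feasible $9\eta^2$-KKT point.*

*Proof.* Let $\bar z$ minimize $\tilde F=F+\frac\eta r\|\cdot-z^\circ\|^2$ over the feasible points of the ball. Comparison with $z^\circ$ gives $\|\bar z-z^\circ\|^2\le r^2/2$.

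For $j\ge1$, let $z^j$ minimize $\tilde F+\|\cdot-\bar z\|^2+\frac j2\|H_+\|^2$ over the points of $\mathcal Z$ in the ball. Then

$$\tilde F(z^j)+\|z^j-\bar z\|^2+\tfrac j2\|H_+(z^j)\|^2\le\tilde F(\bar z).$$

Every cluster point of $(z^j)$ is therefore feasible, and hence equals $\bar z$. The same inequality then gives $j\|H_+(z^j)\|^2\to0$.

Take $\lambda=jH_+(z^j)$. Then $\sum_i|\lambda_iH_i(z^j)|=j\|H_+(z^j)\|^2\to0$. For large $j$ the ball constraint is inactive, so the gradient residual at $z^j$ is at most $2\eta+2\|z^j-\bar z\|$. Thus $(z^j,\lambda)$ certifies $\bar z$ in Definition 1 for large $j$. ∎

### C.2. Proof of Theorem 2

Apply Proposition 1 with $\vartheta/3$. Choose an integer $I\ge3$ with $r:=c_0/(I+3)\le\varrho/3$, so that $Ir\ge c_0/2$. Write $U^k=(u_1,\dots,u_k,0,\dots,0)$.

By Proposition 1(b), all the $f_U$ agree near the origin. By Proposition 1(a) and Definition 3, they share a feasible initial point $z_0$ whose probes are all zero.

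**Choosing the directions.** We run phases $k=0,\dots,T-1$. In phase $k$, for $i=kI,\dots,(k+1)I-1$, let $z_{i+1}$ minimize the program of $f_{U^k}$ over its feasible points within distance $r$ of $z_i$. After the phase, choose a unit vector $u_{k+1}$ such that

$$|\langle u_{k+1},\mathsf b\rangle|\le r\quad\text{for every block }\mathsf b\text{ of every probe of }z_0,\dots,z_{(k+1)I}.\tag{15}$$

There are at most $N(TI+1)(T+M+1)$ such blocks, each of norm at most $TIr$. By the standard spherical cap bound, a uniformly random unit vector violates eq. (15) for a given block with probability at most $2\exp(-d/(2T^2I^2))$. A union bound provides $u_{k+1}$ when $d\ge d_0\log(2N)$, for a suitable $d_0$ independent of $N$.

**Consistency.** Let $i\le(k+1)I$, and consider any point within $2r$ of a probe of $z_i$. Its blocks satisfy

$$|\langle u_k,\mathsf b\rangle|\le r+Ir+2r=c_0,\qquad|\langle u_l,\mathsf b\rangle|\le3r\le\min\{\varrho,c_0\}\quad(l>k).$$

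For $k=0$, the first bound holds because the probes of $z_0$ are zero.

For any $k'>k$, apply Proposition 1(b) successively to $u_{k'},\dots,u_{k+1}$. This shows that $f_{U^{k'}}=f_{U^k}$ at all such points. By locality, the two programs agree on the ball of radius $r$ around $z_i$.

Taking $k'=k+1$ shows that each phase starts at a feasible point, so the construction is well defined. Taking $k'=T$ shows that, for the single instance $f=f_{U^T}$, every $z_{i+1}$ minimizes $F_f$ over the feasible points within $r$ of $z_i$. Moreover, every probe of every point in these balls satisfies $|\langle u_T,x_T\rangle|\le c_0$. By Proposition 1(c), none has a $\delta$-stationary $x$-component.

**A step with little progress.** The total decrease of $F_f$ over the $TI$ steps is at most $\Delta$. Some step therefore decreases it by at most $\Delta/(TI)$. At that step, Lemma 6 applies with

$$\eta=\frac{2\Delta}{TIr}\le\frac{4\Delta}{c_0}\,\delta^{2-\vartheta/3}.$$

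It gives a feasible $9\eta^2$-KKT point in the corresponding ball. For sufficiently small $\delta$, we have $9\eta^2\le\Delta^2\delta^{4-\vartheta}$, which completes the proof. ∎
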